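# Event-triggered sensor scheduling cannot beat periodic $h_\infty$ control by large factors in both $\ell_2$ gain and average rate unless the plant is strongly coupled

Claude

*Autonomous unpublished manuscript*

**Abstract.** The state of a discrete-time linear plant, disturbed in every coordinate, is split among $m$ sensors that report to a remote controller. A packet carries the sender's samples since its previous packet. Network access follows arbitrary deterministic priorities, which each sensor computes from its own samples and the past traffic. This covers local event triggers and try-once-discard arbitration. We show that if such a protocol has $\ell_2$ gain at most $\gamma$ and average rate at most $r$ for every square-summable disturbance, then the infimal rate at which periodic control attains any gain $\beta>\gamma$ is at most
$$\frac{4\min\{(1+\theta\gamma)^2,\,m\}}{1-\gamma^2/\beta^2}\;r,$$
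where $\theta$ measures the dynamic coupling between the sensors' subsystems. For subsystems coupled only through the inputs and the cost, the infimal periodic rate at gain $2\gamma$ is at most $4r$, whatever the size of the network. Examples show that, for fixed $\gamma/\beta$, the orders of growth in $\theta\gamma$ and in $m$ are sharp. With finitely many priority levels and a transmission budget that holds uniformly over disturbances, there is no advantage over periodic control at all.

## I. Introduction

A main argument for event-triggered control (ETC) is that a network is better used when transmissions respond to measurements than when they follow a clock [1], [2]. For average quadratic costs this has been known since Åström and Bernhardsson [1].

For the $\ell_2$ gain, comparisons with optimal periodic control have concentrated on a single sensor. Even spacing is the best time-triggered pattern [3], [4]. The event-triggered designs of [5], [6] match its gain and never transmit more often. Antunes and Hespanha [7] gave a converse: the gain and the worst-case average rate cannot both be strictly improved. Their policies discard data older than the last transmission, have bounded inter-transmission times, and satisfy a regularity condition. In a related estimation problem, with one sensor, bounded noise and a hard budget, Gagrani et al. [8] showed that an open-loop schedule is minimax optimal.

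Scheduling matters most, however, when many sensors share the network. A dynamic protocol such as try-once-discard (TOD) [9] can then direct the bandwidth to wherever the disturbance acts, so its advantage might be expected to grow with the number of sensors. Sufficient conditions for finite gain are available for such protocols [10], [11], as are state-dependent rules that improve on given time-triggered ones [12], [13]. We know of no bound on how large the improvement in $\ell_2$ gain and rate can be.

This paper asks what remains of the limitation in [7] for a network of sensors. We keep the plant model of [7], split the state among $m$ sensors, and let packets carry buffered samples. The protocol may be any deterministic one based on locally computed priorities, with no restriction on memory or regularity. The exact limitation then fails, already for two sensors. What remains is a limitation up to constants (Theorem 1). If the sensors' subsystems have decoupled dynamics, periodic control matches every such protocol up to a factor of two in gain and four in rate. With coupled dynamics, the rate factor grows at most quadratically in the coupling strength and at most linearly in $m$, and both orders are attained (Theorem 3). The exact limitation does hold, for any coupling, when priorities take finitely many values and the budget is uniform over disturbances (Theorem 2).

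The proof builds a disturbance and a periodic schedule together. Samples that have not been transmitted are left undecided and are moved by a martingale. A sensor's samples are fixed either to provoke a transmission or because enough output energy has been extracted from them. The times at which samples are fixed form the periodic schedule. Moving until a constraint becomes tight and then freezing it is an idea from discrepancy theory [14], [15]. We also use the certainty equivalence principle of $h_\infty$ control [16] and the notion of available storage [17].

Section II sets up the problem and Section III states the results and proves the main one. Section IV contains examples, Section V concludes, and Section VI holds the remaining proofs.

## II. Problem formulation

Write $|v|_X^2=v^\top Xv$, and let $\|\cdot\|$ be the $\ell_2$ norm. The plant and its performance output $z$ satisfy
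$$x_{t+1}=Ax_t+Bu_t+w_t,\qquad x_0=0,\qquad |z_t|^2=|x_t|_Q^2+|u_t|_R^2,\tag{1}$$
with $x_t,w_t\in\mathbb R^n$, $Q\ge0$ and $R>0$. The state is divided into blocks, $x=(x^1,\dots,x^m)$, and sensor $i$ measures $x^i_t$. Let $E_i$ be the orthogonal projection of $\mathbb R^n$ onto block $i$. A *protocol* $\pi$ consists of scheduling and control rules of the following kind.

**Assumption 1.**

1. A packet from sensor $i$ contains the samples of $x^i$ taken since its previous packet. The *record* is the ordered list of all packets so far, with their senders and times.
2. Each time $t\ge1$ is divided into rounds. In a round, every sensor $i$ that has not yet transmitted at time $t$ computes a real priority as a function of $x^i_1,\dots,x^i_t$ and the record. If the largest priority is positive, its owner transmits (ties go to the lowest index) and a new round begins. Otherwise communication at time $t$ ends.
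3. The input $u_t$ is a function of $t$ and the record at the end of time $t$. $\square$

The functions are deterministic and otherwise arbitrary. Local triggers use priorities in $\{0,1\}$, and TOD uses the size of a local error. Protocols with shorter packets, or whose sensors do not overhear one another, are special cases. The controller may draw any inference from silence.

The record and the inputs are functions of the state sequence. Hence every state sequence is produced by exactly one disturbance, namely $w_t=x_{t+1}-Ax_t-Bu_t$.

A protocol *attains* $\gamma>0$ if $\|z\|\le\gamma\|w\|$ for all $w\in\ell_2$. If $(A,Q^{1/2})$ is detectable, this also gives $x\in\ell_2$. Let $N^i_T(w)$ count the packets of sensor $i$ up to time $T$, and let $N_T=\sum_iN^i_T$. The worst-case average rates are
$$r_\pi=\sup_{w\in\ell_2}\limsup_{T\to\infty}\frac{N_T(w)}T,\qquad r^i_\pi=\sup_{w\in\ell_2}\limsup_{T\to\infty}\frac{N^i_T(w)}T .$$

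### A. Periodic control

A protocol is *periodic* if the set of transmitting sensors is a fixed periodic function of time. Let $r_{\rm per}(\beta)$ be the infimum of $r_\pi$ over periodic protocols that attain $\beta$.

Fix $\beta$ and define, as in [7],
$$F_a(X)=X+X(\beta^2I-X)^{-1}X,$$
$$F_c(X)=A^\top XA+Q-A^\top XB(R+B^\top XB)^{-1}B^\top XA .$$
If some protocol attains $\gamma<\beta$, Lemma 1 below provides a solution $0\le P\le\gamma^2I$ of $P=F_c(F_a(P))$. Put
$$S=R+B^\top F_a(P)B,\qquad K=-S^{-1}B^\top F_a(P)A,\qquad L=(\beta^2I-P)^{-1}P .$$
Completing squares in $w_t$ and then in $u_t$ gives
$$|z_t|^2-\beta^2|w_t|^2+|x_{t+1}|_P^2-|x_t|_P^2=|u_t-Kx_t|_S^2-|w_t-L(Ax_t+Bu_t)|^2_{\beta^2I-P}.\tag{2}$$

For a perturbation $d=(d_1,\dots,d_t)$ of the state sequence, with $d_0=0$, define
$$W_t(d)=\sum_{k=0}^{t-1}|d_{k+1}-Ad_k|^2,\qquad Z_t(d)=\sum_{k=0}^{t-1}|d_k|_Q^2+|d_t|_P^2+|Kd_t|_S^2 .$$
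The form $W_t$ is positive definite.

A *frame* is a schedule on $\{1,\dots,T\}$ in which every sensor transmits at time $T$. Let $\tau_i(t)$ be the last time, up to and including $t$, at which it schedules sensor $i$, or $0$ if there is none. The perturbations that the controller cannot see at time $t$ form the space
$$\mathcal D_t=\{(d_1,\dots,d_t): d^i_k=0\text{ whenever }k\le\tau_i(t)\}.$$
The frame is *admissible* if
$$Z_t(d)<\beta^2W_t(d)\quad\text{for all } t\le T\text{ and all nonzero }d\in\mathcal D_t.\tag{3}$$

By Lemma 2 below, any periodic concatenation of admissible frames attains $\beta$ with a linear controller. The *rate vector* of a frame lists each sensor's number of transmissions divided by $T$. Let $\mathcal R\subset[0,1]^m$ be the closed convex hull of the rate vectors of admissible frames. By time sharing, every point of $\mathcal R$ is a limit of rate vectors of periodic protocols attaining $\beta$.

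### B. Problem statement

Given a protocol $\pi$ that attains $\gamma$, and given $\beta>\gamma$, we ask how large $r_{\rm per}(\beta)/r_\pi$ can be.

The answer depends on the off-diagonal part $A_c=A-\sum_iE_iAE_i$ of the dynamics. The *coupling* $\theta\ge0$ is the smallest number such that
$$|A_cx|^2+\sum_{i=1}^m|A_cE_ix|^2\le\theta^2|x|_Q^2\qquad\text{for all }x,\tag{4}$$
with $\theta=\infty$ if there is none. Thus $\theta=0$ whenever $A$ is block diagonal, for arbitrary $B$, $Q$ and $R$, and in particular when $m=1$. If $Q>0$, then $\theta^2\le2\|A_c\|^2/\lambda_{\min}(Q)$.

*Remark 1.* Both sides of the comparison use the packets of Assumption 1 and are charged by average rate. We do not bound the period, or the number of packets in a single time step.

## III. Main results

**Theorem 1.** Consider (1) and a protocol $\pi$ that satisfies Assumption 1 and attains $\gamma$. Let $\beta>\gamma$ and $g=\gamma/\beta$. Then
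$$r_{\rm per}(\beta)\le\frac{4\min\{(1+\theta\gamma)^2,\,m\}}{1-g^2}\,r_\pi,\tag{5}$$
and, if $\theta=0$,
$$r_{\rm per}(\beta)\le\frac{2}{1-g}\,r_\pi.\tag{6}$$
If $\theta<\infty$, the comparison also holds sensor by sensor. For every $\epsilon>0$, some periodic protocol with a linear controller attains $\beta$ while each sensor $i$ transmits at rate at most $\varphi\, r^i_\pi+\epsilon$. Here $\varphi\le4(1+\theta\gamma)^2/(1-g^2)$, and $\varphi=2/(1-g)$ if $\theta=0$. $\square$

For a restricted class of protocols, the constants disappear.

**Theorem 2.** In the setting of Theorem 1, suppose that the priorities take values in a finite set. Then for every $T$ there is a $w\in\ell_2$ with
$$N_T(w)\ge T\,r_{\rm per}(\beta)-m .$$
In particular, if $N_T(w)\le rT+o(T)$ uniformly in $w\in\ell_2$, then $r_{\rm per}(\beta)\le r$ for every $\beta>\gamma$. $\square$

Theorem 2 applies, for example, to local triggers limited by token buckets, for any value of $\theta$. In general the factors in Theorem 1 are needed.

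**Theorem 3.** Let $1\le k<m$ and $0<\epsilon\le1$.

1. There is a plant with $m$ sensors and $\theta=0$ for which a protocol sending $k$ packets per step attains $\sqrt{1-k/m}+\epsilon$, while $r_{\rm per}(\beta)\ge m$ for all $\beta<1$.
2. If $m$ is even, there is a plant with $m$ sensors and $\theta\le\sqrt m/\epsilon^2$ for which a protocol sending $k$ packets per step attains $2^{-k/2}+16\epsilon$, while $r_{\rm per}(\beta)\ge m/4$ for all $\beta<1$. $\square$

To compare with Theorem 1, fix $g\in(0,1)$, choose the parameters so that the attained gain $\gamma$ is below $g$, and set $\beta=\gamma/g<1$.

In part 1, $k/m$ can be arbitrarily close to $1-g^2$. The best constant in (6) therefore lies between $1/(1-g^2)$ and $2/(1-g)$, which differ by a factor of less than four. In particular, no uniform constant exists without slack in the gain.

In part 2, keep $k$ and $\epsilon$ fixed and let $m$ grow. The ratio of rates is at least $m/(4k)$, while $(1+\theta\gamma)^2=O(m)$. So neither term of the minimum in (5) can be replaced by one of smaller order.

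### A. The disturbance

Assume $\theta<\infty$. Fix weights $c_i>0$ with $\sum_ic_i=1$, a horizon $T$, a radius $\rho>0$ and $\delta\in(0,1)$. We extend a given closed-loop history by $T$ steps, and count time from the end of that history. The construction is offline: only its final result is applied to the plant.

It maintains a *draft* $x_1,\dots,x_t$, a record, and the corresponding inputs. Each sensor has a marker $\tau_i$, initially $0$. Its samples up to time $\tau_i$ are final, and its later samples are *free*.

Let $\Delta^i_k=E_ix_k-AE_ix_{k-1}$, and let $\bar\Delta^i_k$ be the value of this vector when $x_k$ is first appended to the draft. The *offset* of sensor $i$ is
$$s^i=\frac{1}{\rho\sqrt{c_i}}\big(\Delta^i_k-\bar\Delta^i_k\big)_{\tau_i<k\le t}.\tag{7}$$
It is an injective affine function of the free samples of sensor $i$.

Choose $\eta>0$ so small that, for all $t\le T$, changing each free coordinate by at most $\eta$ changes each offset by at most $\delta$ in norm. Let $\mathcal Y_i$ be the set of values of the free samples of sensor $i$ that have coordinates in $\eta\mathbb Z$ and satisfy $|s^i|\le1$. This set is finite, which is why the priorities need no regularity. If $\tau_i=t$, it consists of the empty tuple and $s^i=0$.

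To *pin* sensor $i$ is to replace its free samples by a random point of $\mathcal Y_i$ whose mean is their current value, and then to set $\tau_i=t$. A pin *with target* $v\in\mathcal Y_i$ must select $v$ with probability at least $(1-\delta-|s^i|)/2$.

**Algorithm 1.** For $t=1,\dots,T$:

1. Append $x_t=(I+L)(Ax_{t-1}+Bu_{t-1})$ to the draft.
2. Maximize the current round's priority over the sensors $i$ that have not transmitted at time $t$ and over $v\in\mathcal Y_i$, taking the lowest $i$ in a tie. If no such sensor remains, or the maximum is not positive, go to Step 3. Otherwise, add the packet of sensor $i$ to the record if $\tau_i=t$, or pin $i$ with target $v$ if $\tau_i<t$. Repeat Step 2.
3. If $t=T$, pin every sensor with $\tau_i<T$ and stop. Otherwise compute $u_t$ from the record.
4. While some nonzero perturbation $d$ of the free samples has $Z_t(d)\ge\beta^2W_t(d)$, do the following. Take the interval of $\lambda$ for which all offsets of $x+\lambda d$ have norm at most $1-\delta$. Move the draft to $x+\lambda d$, where $\lambda$ is a random endpoint of this interval with mean zero. Pin a sensor with $|s^i|=1-\delta$.

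Let $N$ be the weighted number of packets sent during the $T$ steps, where a packet of sensor $i$ has weight $c_i$. With offsets evaluated just before each pin, put
$$M=\mathbb E\sum_{\rm pins}c_i,\qquad V=\mathbb E\sum_{\rm pins}c_i|s^i|^2,\qquad r_c=\min_{r\in\mathcal R}\sum_ic_ir_i .$$
For $\alpha\in[\gamma,\beta)$, define $\nu$ and $a_\alpha\in(0,1)$ by
$$\nu=(1+\theta\beta)^2,\qquad a_\alpha^2=\frac{\nu\alpha^2}{\beta^2-\alpha^2+\nu\alpha^2},$$
and define the payoff of a history, summed from the initial time, by
$$G_t=\sum_{k<t}\big(|z_k|^2-\alpha^2|w_k|^2\big)+|x_t|_P^2 .$$
Let $\Delta G$ be its change over the $T$ steps. Lemmas 3 and 4 below show that the algorithm returns one of finitely many closed-loop extensions, and that
$$Tr_c\le M\le T,\tag{8}$$
$$\mathbb EN\ge\tfrac12\big((1-\delta)M-\sqrt{MV}-1\big),\tag{9}$$
$$\mathbb E\,\Delta G\ge\alpha^2\rho^2\big(V/a_\alpha^2-M\big).\tag{10}$$
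Small offsets thus force transmissions, and large offsets raise the payoff.

### B. Proof of Theorem 1

Assume first that $\theta<\infty$. Fix $\alpha\in(\gamma,\beta)$, $\delta$ and $c$. By Lemma 1, every history satisfies
$$G_t\le-(\alpha^2-\gamma^2)\sum_{k<t}|w_k|^2\le0.\tag{11}$$
We build a disturbance in stages $j=1,2,\dots$, starting from the empty history, whose payoff is $0$. Let $\epsilon_j=2^{-j}$.

At stage $j$, the supremum of the payoff over all finite extensions of the current history, including that history itself, is finite by (11). Pass to an extension that does not lower the payoff and is within $\delta^2\epsilon_j$ of this supremum. Call its length $t_0$. No further extension can raise the payoff by more than $\delta^2\epsilon_j$.

Now run Algorithm 1 with $T\ge\max\{jt_0,1/\delta\}$ and $\rho^2=\epsilon_j/(\alpha^2T)$. Every outcome has $\Delta G\le\delta^2\epsilon_j$, so (10) gives $V\le a_\alpha^2(M+\delta^2T)$. Hence $\sqrt{MV}\le a_\alpha M+\delta T$. From (8)–(10),
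$$\frac{\mathbb EN}{T}\ge\frac{1-a_\alpha}2\,r_c-\frac{3\delta}2,\qquad \mathbb E\,\Delta G\ge-\epsilon_j .$$

End the stage by selecting an outcome at which $N/T+\delta\,\Delta G/\epsilon_j$ is at least its mean. Since $\Delta G\le\delta^2\epsilon_j$ and $0\le N\le T$ at every outcome, the selected one satisfies
$$\frac NT\ge\frac{1-a_\alpha}2\,r_c-4\delta,\qquad \Delta G\ge-\Big(1+\frac1\delta\Big)\epsilon_j.\tag{12}$$

The stages define an infinite disturbance $w$. At the end of each stage the payoff is at least $-(1+1/\delta)$, so $w\in\ell_2$ by (11). Since $T/(t_0+T)\to1$ along the stages, (12) bounds the weighted average rate of $w$ from below. Letting $\delta\downarrow0$ and $\alpha\downarrow\gamma$ yields
$$r_c\le\varphi\,\sup_{w\in\ell_2}\limsup_{T\to\infty}\frac1T\sum_ic_iN^i_T(w),\qquad\varphi:=\frac2{1-a_\gamma}.\tag{13}$$

If $\theta=0$, then $a_\gamma=g$. In general $\nu g^2=(g+\theta\gamma)^2$, so
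$$\varphi\le\frac4{1-a_\gamma^2}=\frac{4(1+2g\theta\gamma+\theta^2\gamma^2)}{1-g^2}\le\frac{4(1+\theta\gamma)^2}{1-g^2}.$$
Taking $c_i=1/m$ in (13) proves (6) and the part of (5) that involves $\theta$.

For general weights, (13) implies $\min_{r\in\mathcal R}\sum_ic_i(r_i-\varphi r^i_\pi)\le0$. By continuity this holds for every probability vector $c$. Since $\mathcal R$ is compact and convex, the minimax theorem gives one $r\in\mathcal R$ with $r_i\le\varphi r_\pi^i$ for all $i$. This proves the sensor-by-sensor statement.

Finally, let $\theta$ be arbitrary. Merge the sensors into one that transmits whenever $\pi$ would send at least one packet. The controller can reconstruct the record of $\pi$, so the merged protocol attains $\gamma$ at rate at most $r_\pi$. A single sensor has zero coupling, so (6) applies to it. Each of its periodic transmissions can be replaced by $m$ packets. Therefore
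$$r_{\rm per}(\beta)\le\frac{2m}{1-g}\,r_\pi\le\frac{4m}{1-g^2}\,r_\pi .\qquad\blacksquare$$

## IV. Examples

The first example applies Theorem 1. The other two prove Theorem 3.

### A. Integrators sharing one packet per step

Let $A=B=Q=R=I_m$, with scalar sensors and $m=4h$. Let $\sigma_h$ be the norm of the $h\times h$ lower triangular matrix of ones, so that
$$\sigma_h=\frac{1}{2\sin\frac{\pi}{4h+2}}\ge\frac{2h+1}\pi .$$
Round robin, with $u^i_t=-x^i_t$ when sensor $i$ transmits and $u^i_t=0$ otherwise, attains $(\sigma_m^2+m)^{1/2}\sim2m/\pi$.

If a periodic schedule omits a sensor for $h$ consecutive steps, opposite disturbances on that loop during the gap produce the same inputs throughout the gap. The gain is then at least $\sigma_h$. Hence $r_{\rm per}(\beta)\ge m/h=4$ for $\beta<\sigma_h$. By (6), every protocol with $r_\pi\le1$ has gain at least $\sigma_h/2\ge(m+2)/(4\pi)$. As $m$ grows, neither TOD nor any other such protocol improves on round robin by more than a factor $8+o(1)$.

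### B. Decoupled plant: proof of Theorem 3, part 1

Sensor $i$ measures two scalars $p^i$ and $f^i$, where
$$p_{t+1}=w^p_t,\qquad f_{t+1}=(p_t+u_t)/\epsilon+w^f_t,\qquad z=\epsilon(f,u).$$
The matrix $A$ is block diagonal, so $\theta=0$.

Use priorities $1+|p^i_t|$ in the first $k$ rounds and $0$ afterwards. Set $u^i_t=-p^i_t$ for the winners and $u^i_t=0$ for the others. Then $|p_t+u_t|^2\le(1-k/m)|p_t|^2$ and $|u_t|\le|p_t|$. Therefore
$$\|z\|\le\|p+u\|+\epsilon\big(\|w^f\|^2+\|u\|^2\big)^{1/2}\le\big(\sqrt{1-k/m}+\epsilon\big)\|w\| .$$

Suppose that a periodic schedule omits sensor $i$ at some time $t\ge1$. The two unit impulses that give $p^i_t=\pm1$ lead to the same $u_t$. For one of them, $|\epsilon f^i_{t+1}|=|\pm1+u^i_t|\ge1$. A gain below one therefore requires rate $m$. $\blacksquare$

### C. Coupled plant: proof of Theorem 3, part 2

Let $\ell=m/2$, and let $F$ range over the $\ell$-element subsets of $\{1,\dots,m\}$. Sensor $i$ measures scalars $p^i_F$ and $y^i_F$ for each $F\ni i$. For each $F$ there are also an input $u_F$ and a state $f_F$, the latter measured by sensor 1. Put
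$$\xi_F=\ell^{-1/2}\sum_{i\in F}p^i_F,\qquad \bar y_F=\frac\epsilon\ell\sum_{i\in F}y^i_F .$$
The plant is
$$p_{t+1}=w^p_t,\qquad y^i_{F,t+1}=\xi_{F,t}/\epsilon+w^{y,i}_{F,t},\qquad f_{t+1}=(\bar y_t+u_t)/\epsilon+w^f_t,$$
with output $z=(\epsilon f,\ \epsilon u,\ \epsilon p,\ \epsilon^2\ell^{-1/2}y)$.

*Coupling.* By Cauchy–Schwarz,
$$|Ax|^2\le\ell|p|^2/\epsilon^2+|y|^2/\ell\le\ell\epsilon^{-4}|x|_Q^2 .$$
The entries of $A$ are nonnegative. So each of $|A_cx|^2$ and $\sum_i|A_cE_ix|^2$ is at most $|Ax'|^2$, where $x'$ is the entrywise absolute value of $x$. Since $Q$ is diagonal, $\theta^2\le m/\epsilon^4$.

*Periodic control.* Suppose that at most $\ell$ packets are sent at times $t$ and $t+1$ together, where $t\ge1$. Then some $F$ has no member transmitting at either time. Consider the two unit impulses that give $p^i_{F,t}=\pm\ell^{-1/2}$ for all $i\in F$. Up to time $t+1$, their trajectories differ only in states measured by members of $F$, so they produce the same $u_{t+1}$. As $\bar y_{F,t+1}=\pm1$, one of them gives $|\epsilon f_{F,t+2}|\ge1$. A gain below one therefore requires rate at least $m/4$.

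*Event-triggered control.* At time $t$, call $F$ *reported* once one of its members has transmitted. In each of the first $k$ rounds, the priority of sensor $i$ is one plus the norm of $(\epsilon y^i_{F,t})$ over the unreported $F\ni i$. Afterwards it is zero. Set $u_{F,t}=-\epsilon y^i_{F,t}$ if $i$ is the first to report $F$, and $u_{F,t}=0$ if $F$ is not reported.

Let $\omega=\epsilon|w^y_{t-1}|$. With $w_{-1}=0$, we have
$$\sum_F\sum_{i\in F}(\epsilon y^i_{F,t}-\bar y_{F,t})^2\le\omega^2,\qquad |\bar y_t|\le|w^p_{t-2}|+\omega .$$
Let $b$ be the norm of $\bar y_t$ over the unreported sets before a round. Each set contains half of the sensors, so the unreported sets of some sensor carry norm at least $b/\sqrt2$. Those of the winner then carry norm at least $b/\sqrt2-2\omega$. The squared norm left after the round is at most
$$b^2-\big(b/\sqrt2-2\omega\big)_+^2\le\big(b/\sqrt2+2\omega\big)^2 .$$

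After $k$ rounds the unreported norm is at most $2^{-k/2}|\bar y_t|+7\omega$. The error on the reported sets is at most $\omega$. Consequently
$$|\bar y_t+u_t|\le2^{-k/2}|w^p_{t-2}|+9\omega,\qquad|u_t|\le|w^p_{t-2}|+2\omega .$$
The four components of $z$ therefore have norms at most $2^{-k/2}+10\epsilon$, $3\epsilon$, $\epsilon$ and $2\epsilon$ times $\|w\|$. Adding these bounds gives the claim. $\blacksquare$

## V. Concluding remarks

Under Assumption 1, a large number of sensors is not enough for event-triggered scheduling to outperform periodic control by large factors in both gain and rate. Strong dynamic coupling is needed as well. In Section IV-C, the coupling gives the sensors overlapping views of the disturbance. A periodic schedule must then cover every direction, while arbitration only has to cover most of the energy that is present.

The exact constant in (6) remains open. The plant in Section IV-C has dimension exponential in $m$, and we do not know whether a factor polylogarithmic in the dimension holds for all plants. The theorems do not cover noisy output measurements, randomized protocols with guarantees in expectation, or periodic controllers restricted to one sample per packet.

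## VI. Proofs

Lemmas 1 and 2 are variants of standard facts about quadratic games [16], included for completeness. Lemmas 3 and 4 analyze Algorithm 1. Throughout, $\pi$ attains $\gamma<\beta$.

**Lemma 1.** There is a solution $0\le P\le\gamma^2I$ of $P=F_c(F_a(P))$ such that every closed-loop history of $\pi$ satisfies
$$\sum_{k<t}\big(|z_k|^2-\gamma^2|w_k|^2\big)+|x_t|^2_P\le0.\tag{14}$$

*Proof.* For $0\le X<\beta^2I$ and $Y\ge0$,
$$|y|^2_{F_a(X)}=\max_w\big(|y+w|_X^2-\beta^2|w|^2\big),\qquad |x|^2_{F_c(Y)}=\min_u\big(|x|_Q^2+|u|_R^2+|Ax+Bu|_Y^2\big).$$
Both maps are therefore monotone. Let $P_0=0$ and $P_{j+1}=F_c(F_a(P_j))$. Inequality (14) holds with $P_0$, as one sees by extending the disturbance with zeros.

Suppose that it holds with $P_j$. Taking $t=1$ and $w_0$ large gives $P_j\le\gamma^2I$, so $P_{j+1}$ is defined. Apply the inequality at time $t+1$, with $w_t$ maximizing $|Ax_t+Bu_t+w|^2_{P_j}-\beta^2|w|^2$. Since $\gamma<\beta$,
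$$|z_t|^2-\gamma^2|w_t|^2+|x_{t+1}|^2_{P_j}\ge|z_t|^2+|Ax_t+Bu_t|^2_{F_a(P_j)}\ge|x_t|^2_{P_{j+1}} .$$
So (14) holds with $P_{j+1}$. The sequence $P_j$ is nondecreasing and bounded by $\gamma^2I$. Its limit has the required properties. $\blacksquare$

**Lemma 2.** Every periodic concatenation of admissible frames attains $\beta$ with a linear controller.

*Proof.* Consider one frame, with time counted from its start. The controller knows $x_0$ and sets $u_0=Kx_0$. Given $u_0,\dots,u_{t-1}$, regard
$$H_t=\sum_{k<t}\big(|z_k|^2-\beta^2|w_k|^2\big)+|x_t|^2_P-|x_0|^2_P$$
as a quadratic function of $(x_1,\dots,x_t)$. The sequences that agree with the samples received by time $t$ form a translate $\mathcal X_t$ of $\mathcal D_t$.

The quadratic part of $H_t$ is at most $Z_t-\beta^2W_t$. By (3), $H_t$ has a unique maximizer $\hat x$ on $\mathcal X_t$. It depends linearly on $x_0$, the received samples and the past inputs. Set $u_t=K\hat x_t$.

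The function $J_t=H_t+|u_t-Kx_t|_S^2$ has quadratic part $Z_t-\beta^2W_t$, so it is concave on $\mathcal X_t$. At $\hat x$ it has the same value and gradient as $H_t$. Hence $\max_{\mathcal X_t}J_t=\max_{\mathcal X_t}H_t$.

By (2), $H_1\le0$ and $H_{t+1}\le J_t$. Truncating an element of $\mathcal X_{t+1}$ gives an element of $\mathcal X_t$. By induction, $H_T\le0$ on the actual trajectory. All sensors transmit at time $T$, so the next frame also starts from a known state. Summing over frames and using $P\ge0$ gives $\|z\|^2\le\beta^2\|w\|^2$. $\blacksquare$

**Lemma 3.** Algorithm 1 is well defined and has finitely many outcomes. In each outcome, the final draft is a closed-loop trajectory of $\pi$ with the constructed record, and the pins form an admissible frame. In particular, (8) holds.

*Proof.* We show that two properties are preserved:

- (a) $|s^i|\le1-\delta$ for all $i$.
- (b) For every choice of free samples in $\mathcal Y_1\times\dots\times\mathcal Y_m$, the protocol produces the constructed record and inputs up to the current round.

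First, pins are possible under (a). A value $y$ of the free samples whose offset has norm at most $1-\delta$ is a convex combination of the vertices of its grid cell. These vertices lie in $\mathcal Y_i$ by the choice of $\eta$. For a pin with target $v$, let $q=(1-\delta-|s^i|)/2$ and write $y=qv+(1-q)y'$. Since the offset is affine, the offset of $y'$ has norm at most
$$\frac{|s^i|+q}{1-q}=\frac{1-\delta-q}{1-q}\le1-\delta .$$
Thus $y'$ is also a convex combination of points of $\mathcal Y_i$. A pin resets $s^i$ to zero and only restricts the choices in (b), so it preserves both properties.

Step 1 appends a zero component to each offset, which preserves (a). Deleting the last sample from a point of the new $\mathcal Y_i$ gives a point of the old one, which preserves (b).

In Step 2, a sensor's priority depends only on its own samples and the record. If the maximizing sensor has $\tau_i=t$, it wins the round for every choice of the other sensors' samples, and its packet contains only final samples. If the maximum is not positive, communication ends for every choice. So (b) is preserved. Each sensor is pinned at most once and transmits at most once at time $t$, so the step terminates.

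In Step 4, the interval contains $0$ by (a). It is compact because the offsets are injective. At either endpoint some offset has norm $1-\delta$, and that sensor has free samples. The move preserves (a) and leaves the sets $\mathcal Y_i$ unchanged. Each pass pins a new sensor, so the loop terminates.

The number of random choices is bounded, and each has finitely many outcomes. At the end no sample is free, so by (b) the draft is a closed-loop trajectory.

Now schedule sensor $i$ exactly at the times at which it was pinned. For $t<T$, the perturbations of the free samples at the end of Step 4 form the space $\mathcal D_t$, and the exit condition of the loop is (3). Also $\mathcal D_T=\{0\}$. The frame is therefore admissible, and its weighted number of pins lies between $Tr_c$ and $T$. $\blacksquare$

**Lemma 4.** Inequalities (9) and (10) hold.

*Proof.* If a pin in Step 2 selects its target, the same sensor is the maximizer at the next repetition and transmits. This has conditional probability at least $(1-\delta-|s^i|)/2$, and distinct pins give distinct packets. For pins in Step 4, the quantity $1-\delta-|s^i|$ is zero. The pins in Step 3 have total weight at most one. Hence
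$$\mathbb EN\ge\tfrac12\,\mathbb E\sum_{\rm pins}c_i\big(1-\delta-|s^i|\big)-\tfrac12 ,$$
and Cauchy–Schwarz gives (9).

For (10), define the *score* as $G_t$ evaluated on the draft, with $w_k=x_{k+1}-Ax_k-Bu_k$, plus the term $|u_t-Kx_t|_S^2$ once $u_t$ has been computed. The score starts at or above the payoff of the given history and ends at the payoff of the extension. Computing $u_t$ cannot lower it. By (2), Step 1 raises it by $(\beta^2-\alpha^2)|w_{t-1}|^2$.

All other changes are mean-zero perturbations of the free samples, with the inputs held fixed. The conditional mean change of a quadratic function is then the mean of its quadratic part at the perturbation. By (7), a perturbation $d$ changes $s^i$ by a vector of squared norm $W_t(E_id)/(\rho^2c_i)$.

*Pins.* The quadratic part of the score is at least $-\alpha^2W_t$. A pin moves $s^i$ to a random vector of norm at most one and with the same mean, so the variance of the move is at most $1-|s^i|^2$. The conditional mean change in the score is thus at least
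$$-\alpha^2\rho^2c_i\big(1-|s^i|^2\big).$$
The pins together contribute at least $-\alpha^2\rho^2(M-V)$ in expectation.

*Moves in Step 4.* Put $e_k=d_{k+1}-Ad_k$. Since $A-A_c$ commutes with $E_i$,
$$E_id_{k+1}-AE_id_k=E_i(e_k+A_cd_k)-A_cE_id_k .$$
The two terms on the right are orthogonal because $E_iA_cE_i=0$. By the triangle inequality and (4),
$$\sum_i|E_id_{k+1}-AE_id_k|^2=|e_k+A_cd_k|^2+\sum_i|A_cE_id_k|^2\le\big(|e_k|+\theta|d_k|_Q\big)^2 .$$
Sum over $k$, and use Minkowski's inequality and $W_t(d)\le Z_t(d)/\beta^2$, to obtain
$$\sum_iW_t(E_id)\le\Big(\sqrt{W_t(d)}+\theta\sqrt{Z_t(d)}\Big)^2\le\frac{\nu}{\beta^2}Z_t(d).$$
In Step 4 the quadratic part of the score is $Z_t-\alpha^2W_t$, and
$$Z_t(d)-\alpha^2W_t(d)\ge\Big(1-\frac{\alpha^2}{\beta^2}\Big)Z_t(d)\ge\frac{\beta^2-\alpha^2}{\nu}\sum_iW_t(E_id).$$
The conditional mean increase in the score is therefore at least $\rho^2(\beta^2-\alpha^2)/\nu$ times the conditional mean increase in $\Phi=\sum_ic_i|s^i|^2$.

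The quantity $\Phi$ starts and ends at zero. Apart from these moves it changes only at pins, where it drops by $c_i|s^i|^2$. Its total expected increase over the moves is thus $V$. Adding the contributions,
$$\mathbb E\,\Delta G\ge\rho^2\,\frac{\beta^2-\alpha^2}{\nu}\,V-\alpha^2\rho^2(M-V)=\alpha^2\rho^2\big(V/a_\alpha^2-M\big).\qquad\blacksquare$$

**Proof of Theorem 2.** Start from the empty history, and let $\mathcal Y_i$ be the set of *all* values of the free samples of sensor $i$. For $t=1,\dots,T$, run Step 2 of Algorithm 1, letting each pin select its target with certainty. The maximum exists because the priorities take finitely many values. Property (b) in the proof of Lemma 3 holds as before, and every pin is followed by a transmission.

At the end of time $t$, the inputs $u_0,\dots,u_t$ are the same for all state sequences in a translate of $\mathcal D_t$. Apply (14) at time $t+1$ with $w_t=L(Ax_t+Bu_t)$, and use (2). On this translate,
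$$\sum_{k<t}\big(|z_k|^2-\gamma^2|w_k|^2\big)+|x_t|_P^2+|u_t-Kx_t|_S^2\le0 .$$
A quadratic function that is bounded above has a nonpositive quadratic part. So $Z_t\le\gamma^2W_t$ on $\mathcal D_t$, which implies (3).

Fix the remaining free samples arbitrarily, and extend the resulting disturbance $w$ by zeros. Adding at most $m$ transmissions at time $T$ turns its schedule into an admissible frame. By Lemma 2, $T\,r_{\rm per}(\beta)\le N_T(w)+m$. $\blacksquare$
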